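# A Sampling Rate Theorem for Learning in Wireless Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper considers scalar control loops that share a power budget over a fading channel, with power allocation policies learned from channel samples alone. Existing guarantees ask for a large enough number of samples. We show that mean-square stability is instead decided by the number of samples per time slot, and we find the exact threshold. For a known convex and compact class of channel distributions on which full power is stabilizing, the critical budget is the value of an optimization problem with relative entropy constraints. Below this value, every learner that meets the budget has exponentially growing variance on some stationary channel, whatever its memory. Above it, a first-order dual recursion is stabilizing on all sufficiently slowly varying channels, and on arbitrarily varying channels if the packet loss probability is log-convex in the power. For log-convex loss and pilot samples, we also determine the best achievable quadratic cost on each stationary channel. For one loop with exponential loss and gains in a compact positive interval, stabilizing all channels that leave a power margin $\epsilon$ takes asymptotically $\sigma^2/(2\epsilon)$ pilots per slot, with an explicit $\sigma^2>0$.

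## I. Introduction

An unstable plant that is controlled over a wireless link needs its packets to arrive often enough, and the transmit power that this takes depends on the fading distribution. That distribution is rarely known, so it is natural to learn the power allocation from channel samples. The samples then become a further source of randomness inside the control loop. In this paper we determine how fast they must be collected.

When the channel model is known, the limits of stabilization are well understood. They take the form of critical packet loss probabilities [2], data rates [3], and error exponents [4]. Power management over fading channels with known statistics is studied in [5], [6].

For unknown and non-stationary channels, Eisen, Gatsis, Pappas, and Ribeiro [1] draw $n$ samples per epoch, retain the last $M$ batches, and track the minimizer of a sampled dual function with Newton's method. They conclude that the state variance is bounded if the channel drifts slowly and the $Mn$ stored samples are accurate enough. Later work on Bernoulli links bounds the number of samples that suffices to verify stability [7] or to design a stabilizing controller [8]. All of these guarantees hold on an event of high probability on which the samples are accurate. Over an infinite horizon, long runs of misleading samples also occur. They are exponentially rare, but the state can grow exponentially while they last. To our knowledge, no earlier result gives a necessary condition on the sampling rate, or a sufficient condition that matches it.

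We study the control system of [1] with an arbitrary learner that sees only channel samples (Section II). We define a critical budget $P^*$ in terms of the sampling rate (Section III) and construct a learner from its dual (Section IV). No learner works below $P^*$, even on stationary channels (Section V-A), and the proposed learner works above $P^*$ (Section V-B). A longer window therefore cannot make up for slow sampling. On the other hand, for log-convex packet loss and a time-averaged budget, no restriction on the drift is needed. We then find the best achievable control cost for log-convex loss and pilot samples (Section V-C), and the pilot rate that one loop with exponential loss needs at a small power margin (Section V-D). Section VI discusses feedback. Section VII exhibits a loop that is stabilizable on every known channel of its class, but that no learner can stabilize within budget from one pilot every three slots.

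Several ideas come from elsewhere. Comparing an error exponent with the growth rate of the plant is the principle behind anytime capacity [4]. The effect of estimation errors on rare events has been studied in admission control [9], [10]. Van Parys, Mohajerin Esfahani, and Kuhn [11] show that relative entropy balls give the least conservative static decisions for a prescribed error exponent. In our problem the plant sets the exponent, and the resulting constraints have the form used in robust satisficing [12]. The converse uses a change of measure in the manner of [13]. The learner combines test functions obtained from a saddle point, as in [14], with Blackwell approachability [15] in its drift-plus-penalty form [16].

## II. Wireless Control Problem

We consider $m$ scalar loops. The state of loop $i$ evolves as

$$
x^i_{t+1}=\begin{cases}A_c^i x_t^i+w_t^i&\text{if its packet is received in slot }t,\\ A_o^i x_t^i+w_t^i&\text{otherwise,}\end{cases}\tag{1}
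$$

where $|A_c^i|\le|A_o^i|$. The disturbances have mean zero and variance $W^i>0$, and $\mathbb E(x_0^i)^2<\infty$.

Slots are grouped into epochs $k=0,1,\dots$ of $T$ slots each. During epoch $k$ the channel gains $h_t^i$ have distribution $H_k$ on a closed set $\mathcal X\subseteq[0,\infty)$. The sequence $(H_k)$ is deterministic and unknown, and lies in a known class $\mathcal H$. A *policy* is a Borel function $p:\mathcal X\to[0,p_0]$. A transmitter with gain $h$ uses power $p(h)$ and succeeds with probability $q(h,p(h))$. All gains, disturbances, initial states, and decoding randomness are independent.

The factor by which one slot multiplies the second moment is

$$
g_i(h,p):=(A_c^i)^2q(h,p)+(A_o^i)^2(1-q(h,p)).\tag{2}
$$

For a policy $p$, we write $g_i(p)$ for the function $h\mapsto g_i(h,p(h))$. We also write $H[\phi]:=\int\phi\,dH$ and $\|H-H'\|:=\sup_{|\phi|\le1}|H[\phi]-H'[\phi]|$. The following assumptions hold throughout.

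**Assumption 1.** The function $q$ is continuous, and $G:=\max_i\sup|\log g_i|$ is finite.

**Assumption 2.** The class $\mathcal H$ is convex and weakly compact. There is $\gamma>0$ with $H[g_i(p_0)]\le e^{-\gamma}$ for all $i$ and all $H\in\mathcal H$.

The constant $G$ is finite, for instance, if every $A_c^i\neq0$. The inequality in Assumption 2 says that full power is stabilizing. Some results also require *log-convex loss*, meaning that $\log(1-q(h,p))$ is convex in $p$. This holds for the model $q=1-e^{-hp}$ simulated in [1]. By Hölder's inequality, it makes both $\log g_i(p)$ and $\log H[g_i(p)]$ convex in the policy.

### A. Learning from channel samples

We allow two kinds of samples. At the start of epoch $k$ the learner receives $n_0$ *pilots*, which are independent draws from $H_k$. In addition, the first $T_0$ slots of each epoch are *reported*, meaning that their $m$ gains are revealed after the slot. Each epoch thus provides $n=n_0+mT_0\ge1$ samples. The sampling rate and the reported fraction are

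$$
r:=n/T,\qquad s:=T_0/T.
$$

A *learner* chooses each policy $p_t^i$ as a measurable function of all samples received so far and of a private random seed. It does not observe states, packet outcomes, or unreported gains. Its memory and computation are unrestricted. The method of [1], with any window and any cap on the batch size, is a learner in this sense.

Let $v_t^i$ be the second moment of $x_t^i$ conditional on all samples and the seed. Independence and (1) give

$$
v^i_{t+1}=e^{Y_t^i}v_t^i+W^i,\qquad
Y_t^i:=\begin{cases}\log g_i(h_t^i,p_t^i(h_t^i))&t\text{ reported},\\ \log H_k[g_i(p_t^i)]&\text{otherwise},\end{cases}\tag{3}
$$

where $k$ is the epoch of slot $t$.

We write $\mathbb E_H$ for expectation on the stationary channel $H_k\equiv H$, taken over all randomness including the samples. The average power of link $i$ over $K$ epochs is

$$
\bar P_K^i(H):=\frac1{KT}\sum_{t<KT}\mathbb E_H\,p_t^i(h_t^i).
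$$

A learner is *admissible* for the budget $p_{\max}$ if, for every $H\in\mathcal H$,

$$
\limsup_{K\to\infty}\sum_i\bar P_K^i(H)\le p_{\max}\qquad\text{and}\qquad\sup_{t,i}\mathbb E_H(x_t^i)^2<\infty .
$$

This definition involves only stationary channels and long-run power, so a lower bound for it also applies to more demanding formulations.

**Example 1.** Consider one loop with $A_c=0$, $A_o^2=3/2$, $q=1-e^{-hp}$, $p_0=4$, and $p_{\max}=\log2$. The gain is $1$ with an unknown probability $u\in[1/2,1]$ and is $0$ otherwise. If $u$ is known, the policy $p(0)=0$, $p(1)=(\log2)/u$ meets the budget and gives

$$
H[g(p)]=\tfrac32\big(1-u(1-2^{-1/u})\big)\le\tfrac{15}{16}.
$$

Every channel in the class can thus be stabilized with a uniform margin. We return to this example in Section VII.

## III. Relative Entropy Formulation

Suppose that the channel is $H$, but that for $t$ slots the samples resemble another channel $\nu$. This has probability about $e^{-trD(\nu\|H)}$, where $D$ is the relative entropy. During that time the learner has to behave as it would under $\nu$. This suggests that its behavior under $\nu$ must keep the growth rate under $H$ below $rD(\nu\|H)$, and motivates the following definitions.

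### A. The critical budget

An *allocation* $a=(p,p')$ consists of a policy $p$ for unreported slots and a policy $p'$ for reported slots. Its power consumption and growth rate are

$$
\begin{aligned}
c(a,\nu)&:=(1-s)\,\nu[p]+s\,\nu[p'],\\
\Gamma_i(a;\nu,H)&:=(1-s)\log H[g_i(p)]+s\,\nu[\log g_i(p')].
\end{aligned}\tag{4}
$$

A *schedule* $\xi$ is a finitely supported probability distribution on allocations, and represents time sharing. We extend $c$ and $\Gamma_i$ linearly to schedules. For log-convex loss, replacing a schedule by its mean allocation preserves $c$ and does not increase $\Gamma_i$. Define

$$
\begin{gathered}
\pi_i(\nu,H):=\inf\big\{c(\xi,\nu):\Gamma_i(\xi;\nu,H)\le rD(\nu\|H)\big\},\\
\Pi_i(\nu):=\sup_{H\in\mathcal H}\pi_i(\nu,H),\qquad P^*:=\sup_{\nu\in\mathcal H}\sum_{i=1}^m\Pi_i(\nu).
\end{gathered}\tag{5}
$$

By Jensen's inequality, full power has $\Gamma_i\le-\gamma$. Let $\xi^\omega$ be the schedule that mixes $\xi$ with full power, giving weight $\omega\in(0,1)$ to the latter. Then

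$$
\begin{gathered}
c(\xi^\omega,\nu)\le c(\xi,\nu)+\omega p_0,\\
\Gamma_i(\xi;\nu,H)\le rD(\nu\|H)+\omega\gamma\ \Longrightarrow\ \Gamma_i(\xi^\omega;\nu,H)<rD(\nu\|H).
\end{gathered}\tag{6}
$$

### B. Dual formulation

We use two standard results. The first is the Donsker–Varadhan formula [17, Lemma 1.4.3]. For distributions on a Polish space,

$$
D(\nu\|H)=\sup_f\big\{-\nu[f]-\log H[e^{-f}]\big\},\tag{7}
$$

where $f$ may range over either the bounded Borel or the bounded continuous functions.

The second is the minimax theorem [18]. Let $F(x,y)$ be a real function that is concave and continuous in $x$ on a compact convex set, and convex in $y$ on a convex set. Then $\max_x\inf_yF=\inf_y\max_xF$.

For a schedule $\xi$ of continuous policies and a bounded continuous function $f$, define

$$
\begin{aligned}
\Lambda_i(\xi,f)&:=\max_{H\in\mathcal H}\Big\{(1-s)\sum_a\xi(a)\log H[g_i(p)]+r\log H[e^{-f}]\Big\},\\
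S_i(\xi,f;\nu)&:=r\,\nu[f]+s\sum_a\xi(a)\,\nu[\log g_i(p')].
\end{aligned}\tag{8}
$$

The *score* $S_i$ is linear in $\nu$, so it can be estimated without bias from samples. By (7),

$$
\Gamma_i(\xi;\nu,H)-rD(\nu\|H)\le\Lambda_i(\xi,f)+S_i(\xi,f;\nu)\qquad\text{for all }H\in\mathcal H.\tag{9}
$$

In (5) the schedule may depend on $H$. The next lemma shows that one schedule and one function $f$ can serve all $H$ at once.

**Lemma 1.** *Fix $i$, $\nu\in\mathcal H$, $P_i>0$, and $y\in\mathbb R\cup\{\infty\}$. Suppose that for each $H\in\mathcal H$ some schedule satisfies*

$$
c(\xi,\nu)<P_i,\qquad\Gamma_i(\xi;\nu,\nu)<y,\qquad\Gamma_i(\xi;\nu,H)\le rD(\nu\|H).
$$

*Then there are a schedule $\xi$ of continuous policies satisfying the first two inequalities and a bounded continuous $f$ such that $\Lambda_i(\xi,f)<0$ and $S_i(\xi,f;\nu)<0$.*

*Proof.* See Appendix. ∎

## IV. Learning over a Non-Stationary Channel

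Suppose that $p_{\max}>P^*$. A *mode* is a tuple $e=(\xi_i,f_i)_{i=1}^m$ with $\Lambda_i(\xi_i,f_i)<0$ for all $i$. We write $c(e,\nu):=\sum_ic(\xi_i,\nu)$, and $\Lambda_i(e)$, $S_i(e,\nu)$ for the quantities in (8).

For each $\nu\in\mathcal H$, choose $P_i>\Pi_i(\nu)$ with $\sum_iP_i<p_{\max}$ and apply Lemma 1 with $y=\infty$. This gives a mode whose power under $\nu$ is below $p_{\max}$ and whose scores under $\nu$ are negative. These conditions are open in $\nu$. By compactness, there are a finite *library* $\mathcal E$ of modes and $\delta\in(0,\gamma]$ such that $\Lambda_i\le-\delta$ on $\mathcal E$ and, for every $\nu\in\mathcal H$, some $e\in\mathcal E$ satisfies

$$
c(e,\nu)\le p_{\max}-\delta,\qquad S_i(e,\nu)\le-\delta\quad\text{for all }i.\tag{10}
$$

Under convex combinations of modes, $c$ and $S_i$ are affine and $\Lambda_i$ is convex. Hence $\Lambda_i\le-\delta$ on $\operatorname{conv}\mathcal E$. For any prices $z\in\mathbb R_+^m$, the minimax theorem and (10) give

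$$
\min_{e\in\operatorname{conv}\mathcal E}\ \max_{\nu\in\mathcal H}\Big\{c(e,\nu)+\sum_iz^iS_i(e,\nu)\Big\}\le p_{\max}-\delta-\delta\|z\|_1.\tag{11}
$$

We select the minimizer whose vector of weights has least Euclidean norm, which is a Borel function of $z$.

The learner works in frames of $M$ epochs, that is, $L=MT$ slots. To *run* a mode for log-convex loss, we take $M=1$ and let link $i$ use the mean allocation of $\xi_i$. For general loss, link $i$ uses each allocation $a$ in the support of $\xi_i$ for a number of epochs within one of $M\xi_i(a)$. The observed score of frame $j$ is

$$
\hat S_j^i:=\frac1L\Big(\sum_{\text{samples }h}f_i(h)+\sum_{\text{reported }t}Y_t^i\Big),\tag{12}
$$

where both sums range over the frame.

> **Algorithm 1: Learning via score prices**
>
> **Parameters:** library $\mathcal E$, frame size $M$, step size $\alpha$, price cap $B$. Set $z_0=0$.
>
> For frames $j=0,1,2,\dots$:
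>
> 1. If $\|z_j\|_1<B$, run the minimizer of (11) at $z=z_j$ and compute $\hat S_j$ from (12).
> 2. Otherwise, use full power on all links and set $\hat S_j^i=-\gamma/2$ for all $i$.
> 3. Update $z_{j+1}^i=\max\{0,\,z_j^i+\alpha\hat S_j^i\}$.

The algorithm never estimates $H_k$. It carries only the $m$ prices from one frame to the next.

## V. Stability and Performance Analysis

We first show that $P^*$ is the exact threshold for stability. We then turn to control performance and to small power margins.

### A. Instability below the critical budget

The following lemma reduces any learner to a schedule. Let $y_K^i(\nu):=(KT)^{-1}\sum_{t<KT}\mathbb E_\nu Y_t^i$.

**Lemma 2.** *For every learner, link $i$, horizon $K$, and $\nu,H\in\mathcal H$, there is a schedule $\xi$ with $c(\xi,\nu)=\bar P_K^i(\nu)$, $\Gamma_i(\xi;\nu,\nu)=y_K^i(\nu)$, and*

$$
\log\mathbb E_H(x^i_{KT})^2\ge KT\big(\Gamma_i(\xi;\nu,H)-rD(\nu\|H)\big)+\log W^i-G.\tag{13}
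$$

*Proof.* See Appendix. ∎

**Theorem 1.** *Under Assumptions 1–2, suppose that a learner satisfies $\liminf_K\sum_i\bar P_K^i(\nu)<\sum_i\Pi_i(\nu)$ for some $\nu\in\mathcal H$. Then there are a loop $i$ and a stationary channel $H\in\mathcal H$ such that*

$$
\limsup_{t\to\infty}\frac1t\log\mathbb E_H(x_t^i)^2>0.
$$

*In particular, no learner is admissible if $p_{\max}<P^*$.*

*Proof.* Along a subsequence, $\bar P_K^i(\nu)\to P_i$ for all $i$, with $\sum_iP_i<\sum_i\Pi_i(\nu)$. Hence there are $i$, $H$, and $\omega\in(0,1)$ with $P_i+2\omega p_0<\pi_i(\nu,H)$. For large $K$ in the subsequence, the schedule of Lemma 2 has $c(\xi^\omega,\nu)<\pi_i(\nu,H)$, so $\xi^\omega$ violates the constraint in (5). By (6), $\Gamma_i(\xi;\nu,H)>rD(\nu\|H)+\omega\gamma$. Then (13) gives a growth rate of at least $\omega\gamma$. ∎

The proof does not use convexity or compactness of $\mathcal H$. It therefore also covers parametric families, such as Rayleigh fading with an unknown mean, provided that Assumption 1 and the full-power bound hold.

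### B. Stability above the critical budget

**Theorem 2.** *Under Assumptions 1–2, let $p_{\max}>P^*$. There are parameters for Algorithm 1 and constants $d>0$ and $C,t_0<\infty$ such that the following hold for every sequence $(H_k)$ in $\mathcal H$ with $\sup_k\|H_{k+1}-H_k\|\le d$.*

1. *$\mathbb E(x_t^i)^2\le C$ for all $t$ and $i$.*
2. *The expected total power, averaged over any $t_0$ or more consecutive slots, is at most $p_{\max}$.*

*For log-convex loss, both statements hold for every sequence in $\mathcal H$, with no bound on the drift.*

*Proof.* See Appendix. ∎

Theorems 1 and 2 determine how far the stability result in [1, Sec. V-C] can be improved. They are consistent with accuracy bounds that hold with high probability in each epoch, but show that such bounds alone do not control the unconditional variance. The threshold depends on the sampling only through $r$ and $s$. For log-convex loss, it is the same for stationary and for arbitrarily varying channels.

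### C. Sub-optimality in control performance

Suppose that all samples are pilots, so $s=0$. Fixed policies $\mathbf p=(p^i)$ have the steady-state cost

$$
J(\mathbf p,\nu):=\sum_i\frac{W^i}{1-\nu[g_i(p^i)]},
$$

which we set to $\infty$ if some denominator is not positive. Define

$$
\begin{aligned}
J_r(\nu):=\inf_{\mathbf p}\ &J(\mathbf p,\nu)\\
\text{s.t. }&\textstyle\sum_i\nu[p^i]\le p_{\max},\\
&\log H[g_i(p^i)]\le rD(\nu\|H)\quad\text{for all }i\text{ and }H\in\mathcal H.
\end{aligned}\tag{14}
$$

Without the last line, this is the problem that [1] solves in each epoch for the system (1). The last line is exactly what a learner pays for not knowing the channel.

**Theorem 3.** *Under Assumptions 1–2, let the loss be log-convex, $s=0$, and $p_{\max}>P^*$. Every admissible learner satisfies*

$$
\liminf_{K\to\infty}\frac1{KT}\sum_{t<KT}\sum_i\mathbb E_\nu(x_t^i)^2\ge J_r(\nu)\qquad\text{for all }\nu\in\mathcal H.
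$$

*Conversely, there is a sequence of admissible learners whose long-run average costs, defined with $\limsup$, converge to $J_r(\nu)$ for every $\nu\in\mathcal H$.*

*Proof.* See Appendix. ∎

Whenever the entropy constraints raise the value of (14), the resulting sub-optimality persists after infinitely many samples.

### D. Small power margins

Consider one loop with $s=0$, $q=1-e^{-hp}$, $A_c^2<1<A_o^2$, and $\mathcal X=[h_-,h_+]$, where $0<h_-<h_+$. Set $\kappa=A_o^2-A_c^2$ and $\beta=1-A_c^2$, and assume

$$
p_0>h_-^{-1}\log\big(\kappa h_+/(\beta h_-)\big).
$$

For $\lambda$ in $I:=[1/(\kappa h_+),\,1/(\beta h_-)]$, the minimizer of $p+\lambda g(h,p)$ and its growth factor are

$$
p_\lambda(h)=\frac{\max\{0,\log(\lambda\kappa h)\}}{h},\qquad g_\lambda(h)=A_c^2+\min\Big\{\kappa,\frac1{\lambda h}\Big\}.
$$

As $\lambda$ crosses $I$, $H[g_\lambda]$ decreases from $A_o^2$ to at most $1$, and it decreases strictly once it is below $A_o^2$. So $H[g_\lambda]=1$ has a unique solution $\lambda(H)\in I$, which is continuous in $H$. By Lagrangian duality, the infimum power with which a fixed policy stabilizes the known channel $H$ is

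$$
\pi_0(H)=H[p_{\lambda(H)}]=\max_{\lambda\in I}H[\Phi_\lambda],\qquad\Phi_\lambda:=p_\lambda+\lambda(g_\lambda-1).\tag{15}
$$

Thus $\pi_0$ is convex and continuous. For the point mass at $h$ it equals $h^{-1}\log(\kappa/\beta)$.

Fix $P_0$ strictly between these values at $h_+$ and $h_-$, and let $\mathcal H:=\{H:\pi_0(H)\le P_0\}$. This class satisfies Assumptions 1–2. With $\psi_{\theta,\lambda}:=\theta\lambda g_\lambda-(1-\theta)p_\lambda$, define

$$
\sigma^2:=\max_{H:\,\pi_0(H)=P_0}\ \min_{0\le\theta\le1}\frac{\operatorname{Var}_H(\psi_{\theta,\lambda(H)})}{\lambda(H)}.\tag{16}
$$

**Theorem 4.** *In this setting $\sigma^2>0$, and*

$$
P^*=P_0+\frac{\sigma^2}{2r}+o(1/r)\qquad\text{as }r\to\infty.
$$

*Consequently, for $p_{\max}=P_0+\epsilon$, the infimum pilot rate at which an admissible learner exists is $(1+o(1))\,\sigma^2/(2\epsilon)$ as $\epsilon\downarrow0$.*

*Proof.* See Appendix. ∎

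## VI. Details of Feedback and Implementation

Theorem 1 concerns learners that see only samples. It does not cover an allocator that watches the state and overspends on the rare occasions when the state is large. For one loop, however, the lower bound survives feedback between epochs if the budget must be met in each epoch, whatever the past.

**Proposition 1.** *Under Assumptions 1–2, let $m=1$, $s=0$, and $p_{\max}<\pi_1(\nu,H)$ for some $\nu,H\in\mathcal H$. Consider an allocator that selects one policy per epoch from the current pilots and the complete record of earlier epochs, including states, gains, and distributions. Suppose that, given any record, its expected power in epoch $k$ is at most $p_{\max}$ if $H_k=\nu$. Then $\mathbb E_Hx_{KT}^2$ grows exponentially in $K$.*

*Proof.* Choose $\omega\in(0,1)$ with $p_{\max}+\omega p_0<\pi_1(\nu,H)$. Condition on the record, and let $p$ be the selected policy. Apply (7) to the $n$ pilots and the allocator's randomization. As in the proof of Lemma 2, there is a schedule with $c(\xi,\nu)\le p_{\max}$ and

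$$
\log\mathbb E_H\big(H[g(p)]^T\big)\ge T\big(\Gamma_1(\xi;\nu,H)-rD(\nu\|H)\big).
$$

By (6), the right side is at least $T\omega\gamma$. Hence $\mathbb E_Hx^2_{(k+1)T}\ge e^{T\omega\gamma}\,\mathbb E_Hx^2_{kT}$, while $\mathbb E_Hx_T^2\ge W$. ∎

The pairs constructed in the proof of Theorem 4 have $\|H-\nu\|=O(1/r)$. In that setting, these allocators therefore still need order $1/\epsilon$ pilots per slot if the channel may move by a sufficiently large constant times $\epsilon$ between epochs.

Regarding implementation, each frame of Algorithm 1 solves a convex problem over the weights of the library. The library itself comes from a compactness argument, and we do not bound its size. The constants $C$ and $t_0$ may be large when $p_{\max}$ is close to $P^*$.

## VII. Numerical Example

We evaluate the bounds for Example 1. Let $\nu$ and $H$ be the channels with $u=3/4$ and $u=1/2$, so that $D(\nu\|H)=0.1308\ldots$ The loss is log-convex, so it suffices to consider single allocations.

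*Pilots.* A policy with $\nu[p]\le\log2$ has $p(1)\le\frac43\log2$. Therefore

$$
\log H[g(p)]\ge\log\big(\tfrac34(1+2^{-4/3})\big)=0.0465\ldots>\tfrac13D(\nu\|H).
$$

For $s=0$ and $r\le1/3$, this gives $\pi_1(\nu,H)>\log2$. Every learner that meets the budget has exponentially growing variance under $H$, although it can estimate $u$ to any accuracy. The atoms of the distributions play no role. Spreading them over short intervals preserves both the relative entropy and the strict inequality.

*Reported slots.* Let $r=s=1/100$. Every allocation within budget has

$$
\Gamma_1\ge0.99\log\big(\tfrac34(1+2^{-4/2.97})\big)+0.01\big(\log\tfrac32-3\big)>0.017>rD(\nu\|H),
$$

so again no learner is admissible. For $r=s=1$, in contrast, (5) gives $P^*=\log(3/2)\approx0.405$. This is less than the $\frac12\log3\approx0.549$ that a fixed policy needs when $u=1/2$ is known, because reported gains let the learner react to the realized fading.

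*Control performance.* Take two copies of the loop, with $p_{\max}=2.5$, $s=0$, and $r=1/3$. The policy $p(0)=0$, $p(1)=\log3$ shows that $P^*\le2\log3<p_{\max}$. Let the second loop have unit noise variance, and let the variance of the first tend to zero. If $\nu$ is known, the first loop needs power only slightly above $\frac34\log\frac95\approx0.441$, and the optimal cost tends to about $1.81$. In (14) the first loop must receive more than $\log2$. By Theorem 3, every admissible learner has cost above $1.90$.

## VIII. Conclusion

We determined the power that is needed to stabilize scalar wireless loops in mean square when the allocation is learned from channel samples. The threshold is set by the sampling rate, and no amount of memory lowers it. For log-convex loss, arbitrary variation of the channel within its convex class does not raise it. We leave open the boundary case $p_{\max}=P^*$, arbitrary variation without log-convexity, and vector plants. It is also open whether a single learner can combine the guarantees of Theorems 2 and 3.

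## Appendix: Proof of Lemma 1

Let $\mathcal Y$ be the set of pairs $(\xi,f)$ in which $f$ is bounded and continuous, and $\xi$ is a schedule of continuous policies with $c(\xi,\nu)<P_i$ and $\Gamma_i(\xi;\nu,\nu)<y$. This set is convex. The function

$$
F(H;\xi,f):=\Gamma_i(\xi;\nu,H)+r\big(\nu[f]+\log H[e^{-f}]\big)
$$

is concave and weakly continuous in $H$, and convex in $(\xi,f)$.

Fix $H$ and take the schedule given by the hypothesis. By (6), replacing it with $\xi^\omega$ for small $\omega$ makes all three inequalities strict. Each of its finitely many policies is a $(\nu+H)$-almost everywhere limit of continuous policies. By bounded convergence, we may take the policies continuous and keep the strict inequalities. Then (7) gives

$$
\inf_fF(H;\xi,f)=\Gamma_i(\xi;\nu,H)-rD(\nu\|H)<0.
$$

Thus $\inf_{\mathcal Y}F(H;\cdot)<0$ for every $H$. This infimum is upper semicontinuous in $H$, so its maximum over $\mathcal H$ is attained and negative. By the minimax theorem, some $(\xi,f)\in\mathcal Y$ satisfies

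$$
\Lambda_i(\xi,f)+S_i(\xi,f;\nu)=\max_{H\in\mathcal H}F(H;\xi,f)<0.
$$

Adding a constant $b$ to $f$ changes the two terms by $-rb$ and $rb$, respectively. A suitable $b$ makes both negative. ∎

## Appendix: Proof of Lemma 2

By (3), we have $v_1^i\ge W^i$ and $Y_0^i\le G$. On the stationary channel $H$ this gives

$$
v^i_{KT}\ge W^ie^{-G}e^{Z},\qquad Z:=\sum_{t<KT}Y_t^i.
$$

Regard $Z$ as a bounded function of the first $Kn$ samples and the seed, with $H$ held fixed in the formula for $Y_t^i$. The relative entropy between the laws of these variables under $\nu$ and under $H$ is $KnD(\nu\|H)$. Hence (7) gives

$$
\log\mathbb E_He^Z\ge\mathbb E_\nu Z-KT\,rD(\nu\|H).
$$

Now run the learner under $\nu$. Independently, pick a uniform unreported slot $t$ and a uniform reported slot $t'$ from the first $K$ epochs. Form the random allocation $a=(p_t^i,p_{t'}^i)$, using full power for a kind of slot that does not occur. The gain in each slot is independent of the policy chosen for that slot, so

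$$
\mathbb E\big(c(a,\nu),\ \Gamma_i(a;\nu,\nu),\ \Gamma_i(a;\nu,H)\big)=\Big(\bar P_K^i(\nu),\ y_K^i(\nu),\ \frac{\mathbb E_\nu Z}{KT}\Big).
$$

The mean of a bounded random vector in $\mathbb R^3$ is a finite convex combination of its values. That combination is the required schedule. ∎

## Appendix: Proof of Theorem 2

Let $\mathcal F_j$ be generated by the samples of the frames before frame $j$. Let $U_j$ be the total power per slot in frame $j$, and let $Z_j^i$ be the sum of $Y_t^i$ over that frame.

*One frame.* Suppose that frame $j$ runs the mode $e$, and let $\nu$ be the distribution of its first epoch. We claim that, for suitable $M$ and $d$,

$$
\begin{aligned}
\mathbb E[U_j\mid\mathcal F_j]&\le c(e,\nu)+\delta/2,\\
\mathbb E[\hat S_j^i\mid\mathcal F_j]&\le S_i(e,\nu)+\delta/2,\\
L^{-1}\log\mathbb E\big[e^{Z_j^i-L\hat S_j^i}\mid\mathcal F_j\big]&\le\Lambda_i(e)+\delta/2.
\end{aligned}\tag{17}
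$$

The reported slots cancel in $Z_j^i-L\hat S_j^i$, and the samples are independent. So an epoch $k$ in which link $i$ uses $a=(p,p')$ contributes to the three left sides $1/M$ times

$$
c(a,H_k),\qquad rH_k[f_i]+sH_k[\log g_i(p')],\qquad(1-s)\log H_k[g_i(p)]+r\log H_k[e^{-f_i}].
$$

For log-convex loss we have $M=1$ and $H_k=\nu$, and (17) follows from convexity in the policy.

For general loss, all allocations come from a fixed finite set and the functions $f_i$ are uniformly bounded. Rounding the schedules therefore causes an error $O(1/M)$. Since $g_i$ and $e^{-f_i}$ are bounded above and away from zero, replacing $H_k$ by $\nu$ causes an error $O(Md)$. The constants depend only on the library and the model. Choosing $M$ large and then $d$ small proves (17).

Set $B=(2mp_0+\delta)/\gamma$. In every frame we then have

$$
\mathbb E\big[e^{Z_j^i-L\hat S_j^i}\mid\mathcal F_j\big]\le e^{-L\delta/2},\qquad
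\mathbb E\big[U_j+z_j^{\mathsf T}\hat S_j\mid\mathcal F_j\big]\le p_{\max}-\delta/2.\tag{18}
$$

If $\|z_j\|_1<B$, this follows from (17), (11), and $\Lambda_i(e)\le-\delta$. Otherwise full power is used. The first expectation is then at most $e^{-L\gamma/2}$, and the second is at most $mp_0-B\gamma/2=-\delta/2$.

Let $G_1$ bound all possible values of $|\hat S_j^i|$, and set $\alpha=\delta/(2mG_1^2)$. No price increases when $\|z_j\|_1\ge B$. Therefore $\|z_j\|_1\le\bar B:=B+m\alpha G_1$ for all $j$.

*Stability.* Let $Q_j:=v^i_{jL}\exp(-Lz_j^i/\alpha)$, which is $\mathcal F_j$-measurable by (3). Since $z_{j+1}^i\ge z_j^i+\alpha\hat S_j^i$ and $z_{j+1}^i\ge0$, the recursion (3) gives

$$
Q_{j+1}\le e^{Z_j^i-L\hat S_j^i}\,Q_j+W^iLe^{GL}.
$$

By (18), $\mathbb EQ_{j+1}\le e^{-L\delta/2}\,\mathbb EQ_j+W^iLe^{GL}$, so $\mathbb EQ_j$ is bounded uniformly in $j$ and in the channel sequence. The same then holds for $\mathbb E(x^i_{jL})^2\le e^{L\bar B/\alpha}\,\mathbb EQ_j$. Applying (3) within a frame extends the bound to all slots.

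*Power.* The price update satisfies

$$
\|z_{j+1}\|_2^2\le\|z_j\|_2^2+2\alpha z_j^{\mathsf T}\hat S_j+\alpha^2mG_1^2.
$$

Combining this with (18) gives

$$
\mathbb EU_j\le p_{\max}-\frac\delta4+\frac{\mathbb E\|z_j\|_2^2-\mathbb E\|z_{j+1}\|_2^2}{2\alpha}.
$$

The sum over any $K$ consecutive frames is thus at most $K(p_{\max}-\delta/4)+\bar B^2/(2\alpha)$. An interval of slots consists of whole frames and at most $2L$ further slots, each of which uses power at most $mp_0$. The second statement follows for large $t_0$. ∎

## Appendix: Proof of Theorem 3

Because the loss is log-convex and $s=0$, replacing each schedule of a mode by its mean policy preserves power and scores, and does not increase $\Lambda_i$. We make this replacement throughout. By (9) and (10), for each $\nu$ the problem (14) has a feasible point $\mathbf p^\circ$ with finite cost and power strictly below $p_{\max}$.

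*Lower bound.* Take a subsequence along which the average cost tends to its lower limit $\underline J$, while $\bar P_K^i(\nu)\to P_i$ and $y_K^i(\nu)\to y_i$. Admissibility gives $\underline J<\infty$ and $\sum_iP_i\le p_{\max}$. Unrolling (3) gives

$$
v_t^i=v_0^i\exp\Big(\sum_{u<t}Y_u^i\Big)+W^i\sum_{\ell=0}^{t-1}\exp\Big(\sum_{u=t-\ell}^{t-1}Y_u^i\Big).\tag{19}
$$

For each fixed $\ell$, apply Jensen's inequality to the expectation and to the average over $t$. The boundary terms vanish because $|Y_u^i|\le G$. This yields $\underline J\ge\sum_iW^i\sum_{\ell\le\ell_0}e^{\ell y_i}$ for every $\ell_0$. Hence every $y_i<0$, and

$$
\underline J\ge\sum_i\frac{W^i}{1-e^{y_i}}.
$$

Fix $\epsilon>0$. For each $H$, the variance under $H$ is bounded, so the schedules of Lemma 2 satisfy $\Gamma_i(\xi;\nu,H)\le rD(\nu\|H)+o(1)$. By (6), the hypothesis of Lemma 1 holds with the bounds $P_i+\epsilon$ and $y_i+\epsilon$. Lemma 1 and (9) then give policies that satisfy all entropy constraints in (14), with

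$$
\nu[p^i]<P_i+\epsilon,\qquad\log\nu[g_i(p^i)]<y_i+\epsilon.
$$

A convex combination with weight $O(\epsilon)$ on $\mathbf p^\circ$ restores the budget. By convexity, it preserves the entropy constraints and has $\log\nu[g_i(p^i)]\le y_i+O(\epsilon)$. Letting $\epsilon\to0$ gives $J_r(\nu)\le\underline J$.

*A countable family of modes.* Say that a mode $(p^i,f_i)_i$ has *slack* $\epsilon$ at $H$ if

$$
\sum_iH[p^i]\le p_{\max}-\epsilon,\qquad H[f_i]\le-\epsilon,\qquad H[g_i(p^i)]\le1-\epsilon\quad\text{for all }i.
$$

By (9) and (10), there is $\epsilon_0>0$ such that at every $H\in\mathcal H$ some mode of $\mathcal E$ has slack $\epsilon_0$.

Let $R$ be rational and $J_r(\nu)<R$. Take a feasible point of (14) with cost below $R$, and mix it slightly with $\mathbf p^\circ$ to make the budget strict. Lemma 1, with bounds slightly above the powers and growth rates of this point, gives a mode with positive slack and cost below $R$ at $\nu$. Both properties are open in $\nu$.

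Since $\mathcal H$ is second countable, countably many modes suffice for all such $R$ and $\nu$. Let $\mathcal E_l$ consist of $\mathcal E$ and the first $l$ of these modes, and put $\epsilon_l=\min\{\epsilon_0,1/l\}$. Let $J^{(l)}(H)$ be the least cost under $H$ among the modes of $\mathcal E_l$ with slack $\epsilon_l$ at $H$. Then $\limsup_lJ^{(l)}(H)\le J_r(H)$ for every $H\in\mathcal H$.

*The learners.* Fix $l$. In each frame, form the empirical distribution $\hat\nu$ of the $N=rL$ samples of the preceding frame. Call a mode of $\mathcal E_l$ eligible if

$$
\sum_i\hat\nu[p^i]\le p_{\max}-\epsilon_l/2\qquad\text{and}\qquad\hat\nu[f_i]\le0\quad\text{for all }i.
$$

Use an eligible mode of least cost under $\hat\nu$. Use full power if there is none, and also in the first frame.

Choose $\delta_l\in(0,\gamma]$ with $\Lambda_i\le-\delta_l$ on $\mathcal E_l$. On the stationary channel $H$, Markov's inequality shows that a given mode is eligible with probability at most $H[e^{-f_i}]^N$. The factor $\rho=H[g_i(p^i)]$ of the selected policy therefore satisfies

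$$
\mathbb E_H\rho^L\le(|\mathcal E_l|+1)e^{-\delta_lL}\le e^{-\delta_lL/2}
$$

for large $M$. By Jensen's inequality, $\mathbb E_H\rho^\ell\le e^{-\delta_l\ell/2}$ for all $\ell\le L$. Selections in different frames are independent. Hence the $\ell$-th summand in (19) has expectation at most $e^{-\delta_l\ell/2}$, and the initial term decays. This proves stability.

By Chebyshev's inequality, the finitely many empirical means in use are all within $N^{-1/4}$ of their true values with probability $1-O(N^{-1/2})$, uniformly in $H$. On this event, for large $M$, every mode with slack $\epsilon_l$ is eligible. The selected mode then has true power at most $p_{\max}-\epsilon_l/4$. Its empirical cost is bounded, so its denominators stay away from zero, and its true cost is at most $J^{(l)}(H)+o(1)$ uniformly in $H$. Since the power never exceeds $mp_0$, the learner is admissible for large $M$.

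Finally, choose $\ell_0$, independent of $M$, so that the summands with $\ell>\ell_0$ in (19) contribute at most $\epsilon_l$ to the total cost. The remaining summands are bounded. They involve a single frame for all but a fraction $O(\ell_0/L)$ of the slots, and in that case their total is at most the cost of the mode selected for that frame. For large $M$, the long-run cost is therefore at most $J^{(l)}(H)+2\epsilon_l$ for every $H$. Letting $l\to\infty$ and using the lower bound completes the proof. ∎

## Appendix: Proof of Theorem 4

Here $\pi_1(\nu,H)=\inf\{\nu[p]:H[g(p)]\le e^b\}$, where $b:=rD(\nu\|H)$. Call $H$ *critical* if $\pi_0(H)=P_0$.

*Positivity.* By continuity, a mixture of the uniform distribution with a point mass at $h_-$ or $h_+$ is critical and has full support. Its multiplier satisfies $\lambda\kappa h_+>1$. On an interval ending at $h_+$ we thus have

$$
\psi_{\theta,\lambda}(h)=\theta\lambda A_c^2+\frac{\theta-(1-\theta)\log(\lambda\kappa h)}h .
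$$

This is not constant for any $\theta\in[0,1]$, so $\sigma^2>0$. Taking $\nu=H$ critical also shows that $P^*\ge P_0$.

*Upper bound.* For each large $r$, choose $\nu,H\in\mathcal H$ with $\pi_1(\nu,H)\ge P^*-r^{-2}>0$. The zero policy is infeasible, so $e^b<A_o^2$. Choose $\lambda\in I$ with $H[g_\lambda]=e^b$. By (15), $\nu[\Phi_\lambda]\le P_0$ and $H[\Phi_\lambda]\le P_0$. These two inequalities can be written as

$$
\begin{aligned}
\nu[p_\lambda]&\le P_0+\lambda(H-\nu)[g_\lambda]-\lambda(e^b-1),\\
\nu[p_\lambda]&\le P_0-(H-\nu)[p_\lambda]-\lambda(e^b-1).
\end{aligned}
$$

Averaging them with weights $\theta$ and $1-\theta$ gives

$$
P^*-r^{-2}\le\nu[p_\lambda]\le P_0+(H-\nu)[\psi_{\theta,\lambda}]-\lambda b.\tag{20}
$$

Since $b$ is bounded, $D(\nu\|H)\to0$, and Pinsker's inequality gives $\|H-\nu\|\to0$. Then (20) and $P^*\ge P_0$ force $b\to0$.

From any sequence $r\to\infty$, extract a subsequence with $H\to H_*$ and $\lambda\to\lambda_*$. In the limit, $H_*[g_{\lambda_*}]=1$ and $H_*[p_{\lambda_*}]\ge P_0$. So $H_*$ is critical and $\lambda_*=\lambda(H_*)$. Let $\theta$ attain the minimum in (16) for $H_*$, and write $\psi=\psi_{\theta,\lambda}$. By (7) and a Taylor expansion,

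$$
(H-\nu)[\psi]-\lambda b\le\lambda r\log H\big[e^{-(\psi-H[\psi])/(\lambda r)}\big]=\frac{\operatorname{Var}_H(\psi)}{2\lambda r}+O(r^{-2}).
$$

With (20), this proves $\limsup_{r\to\infty}r(P^*-P_0)\le\sigma^2/2$.

*Lower bound.* Let $H_*$ and $\theta$ attain (16). Put

$$
\lambda=\lambda(H_*),\qquad\psi=\psi_{\theta,\lambda},\qquad\phi=\psi-H_*[\psi],\qquad V=H_*[\phi^2]=\lambda\sigma^2.
$$

The derivative of the variance with respect to $\theta$ is $2\zeta$, where $\zeta=H_*[\phi\,\Phi_\lambda]$. Optimality of $\theta$ on $[0,1]$ gives $\theta\zeta\le0\le(1-\theta)\zeta$. With $\tau=1/(\lambda r)$ and $r$ large, define the distributions

$$
H'=(1+\theta\tau\phi)H_*,\qquad\nu'=(1-(1-\theta)\tau\phi)H_*.
$$

By (15) and continuity of the multiplier, $\pi_0((1+u\phi)H_*)\le P_0+u\zeta+o(|u|)$ as $u\to0$. So $\pi_0(H')$ and $\pi_0(\nu')$ are both at most $P_0+o(\tau)$.

Mix each of them with the point mass at $h_+$, using a common weight $o(\tau)$. By convexity of $\pi_0$, the weight can be chosen so that the resulting $H$ and $\nu$ belong to $\mathcal H$. They satisfy $\|H-\nu\|=O(1/r)$. Convexity of relative entropy gives

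$$
b\le rD(\nu'\|H')=\frac{\tau V}{2\lambda}+O(\tau^2).
$$

Every policy with $H[g(p)]\le e^b$ satisfies

$$
\begin{aligned}
\nu[p]&\ge\nu[p]+\lambda\big(H[g(p)]-e^b\big)\\
&\ge H_*\Big[p+\lambda g(p)+\tau\phi\big(\theta\lambda g(p)-(1-\theta)p\big)\Big]-\lambda e^b-o(\tau),
\end{aligned}
$$

uniformly in $p$. The function $p+\lambda g(h,p)$ is strongly convex on $[0,p_0]$, uniformly in $h$, and is minimized at $p_\lambda(h)$. The remaining term of the integrand is $O(\tau)$-Lipschitz in $p$. So the integrand is at least $p_\lambda+\lambda g_\lambda+\tau\phi\psi-O(\tau^2)$, and

$$
P^*\ge\pi_1(\nu,H)\ge P_0+\tau V-\lambda(e^b-1)-o(\tau)\ge P_0+\frac{\sigma^2}{2r}-o(1/r).
$$

The statement about the pilot rate follows from Theorems 1 and 2, because $P^*$ is nonincreasing in $r$ when $s=0$. ∎
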